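\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\QSAT}{\mathrm{QSAT}}
\newcommand{\NAE}{\mathrm{NAE}}
\newcommand{\NEQ}{\mathrm{NEQ}}
\newcommand{\NAND}{\mathrm{NAND}}
\newcommand{\Cross}{\mathrm{Cross}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cl}[1]{\langle #1\rangle}

\begin{document}
\sloppy

\title{Dichotomy Theorems for Planar Alternation-Bounded Quantified Boolean Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
By Schaefer's dichotomy theorem, the satisfiability problem of a finite set of Boolean constraints is in P or NP-complete. On planar instances the dividing line moves. For example, not-all-equal satisfiability becomes tractable.

Hemaspaandra carried Schaefer's theorem to the polynomial hierarchy. With $i\geq2$ quantifier blocks, the problem is in P if the constraints are Horn, anti-Horn, bijunctive, or affine, and it is $\Sigma_i^p$-complete otherwise. Her theorem puts no restriction on the structure of the instances.

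We show that for $i\geq2$ planarity does not move the dividing line. Every hard case remains $\Sigma_i^p$-complete, without constants, on planar instances of arbitrarily large fixed girth in which each variable occurs in at most three constraint applications (possibly several times in the same application). This yields a classification for every finite set of Boolean constraints on every minor-closed class of incidence graphs. With unbounded alternation, the hard cases are PSPACE-complete on the same planar instances. Under the Exponential Time Hypothesis, none of these planar problems can be solved in time $2^{o(n/\log n)}$, where $n$ is the number of variables.

\medskip
\noindent{\bf Keywords:} quantified Boolean formulas, Boolean constraints, dichotomy, polynomial hierarchy, planar graphs
\end{abstract}

\section{Introduction}

Schaefer's dichotomy theorem of 1978~\cite{Sch} settles the complexity of infinitely many satisfiability problems at once. Each finite set $\CC$ of Boolean constraints has a satisfiability problem $\SAT(\CC)$, and a short list of conditions on $\CC$ tells whether this problem is in P or NP-complete.

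Informally, a \emph{constraint} is a Boolean function, and a \emph{constraint application} results from filling its argument positions with variables, not necessarily distinct. The \emph{incidence graph} of a set of applications joins each application to its variables. Our main example is the ternary constraint $\NAE$, which holds when its arguments are not all equal. The problem $\SAT(\{\NAE\})$ is NP-complete, but Moret~\cite{Mor} showed that it is in P when the incidence graph is planar. Dvo\v{r}\'ak and Kupec~\cite{DK} and Kazda, Kolmogorov, and Rol\'{\i}nek~\cite{KKR} determined all sets of constraints that become tractable in the plane.

For quantified formulas, a dichotomy between P and PSPACE-complete was stated by Schaefer and proved in~\cite{CKS,Dal}. Hemaspaandra~\cite{Hem} proved the corresponding dichotomy for the problems $\QSAT_i(\CC)$ with a fixed number $i\geq2$ of quantifier blocks. Chen~\cite{Che} gave an algebraic proof, and Bauland et al.~\cite{Bau} classified related problems such as counting and equivalence. For larger domains and unbounded alternation, see Zhuk~\cite{Zhu}. These results all concern instances of unrestricted structure.

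Hardness on restricted quantified instances is known for particular constraints. For ordinary clauses, planar formulas are hard for PSPACE (Lichtenstein~\cite{Lic}) and, with two blocks, for the second level of the hierarchy (Gutner~\cite{Gut}). Haviv, Regev, and Ta-Shma~\cite{HRT} treat clauses with boundedly many occurrences of each variable at all levels. D\"ocker, Dorn, Linz, and Semple~\cite{DDLS} show that $\forall\exists$ formulas over $\NAE$ remain hard with at most three occurrences of each variable, without requiring planarity. We know of no earlier classification of planar quantified constraints.

We prove that every hardness result in Hemaspaandra's theorem holds under the following three restrictions at once (Theorem~\ref{t:main}).
\begin{itemize}
\item The instance can be drawn in the plane, even with the arguments of every application in clockwise order.
\item Each variable occurs in at most three applications.
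\item The incidence graph has girth at least $g$, for any fixed $g$.
\end{itemize}
As in~\cite{Hem}, no constants are used and a variable may fill several positions of one application. Such an application counts once towards the bound of three. Unless $\mathrm{P}=\mathrm{NP}$, the theorem fails with two in place of three.

This has three consequences. First, all the tractable cases that planarity adds to Schaefer's theorem disappear with one quantifier alternation. In particular, planar $\NAE$ formulas jump from P to $\Pi_2^p$-complete when a universal block is put in front. Second, for $i\geq2$ we obtain a dichotomy for every Boolean $\CC$ on every minor-closed class of incidence graphs (Corollary~\ref{c:minor}). Hemaspaandra's theorem is the case of the class of all graphs. Third, the $2^{O(\sqrt n)}$ algorithms that planar separators give for $i=1$~\cite{LT} have no counterpart for $i\geq2$: the Exponential Time Hypothesis excludes time $2^{o(n/\log n)}$ in every hard case (Theorem~\ref{t:eth}).

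The proofs in~\cite{CKS,Hem} simulate the constants by variables that are shared by the whole formula, which destroys planarity. We instead put a separate universal variable in each face of a drawing. These variables cannot be forced to agree, but we arrange that disagreement never helps to falsify the formula (Lemma~\ref{l:faces}).

Section~\ref{s:prel} contains the definitions and the known dichotomy theorems. Section~\ref{s:main} proves our result, first for $\NAE$ and then in general, and derives the consequences.

\section{Preliminaries}\label{s:prel}

\subsection{Constraints}

Our terminology follows~\cite{CKS,Hem}. We identify a constraint of arity $k\geq1$ with the set $R\subseteq\{0,1\}^k$ of its satisfying tuples, and call the other tuples \emph{missing}. We write $e_j$ for the $j$th unit vector, $\oplus$ for addition modulo 2, and $\overline t$ for the complement of $t$. Coordinates are ordered cyclically, so $k$ and $1$ are \emph{consecutive}. The unary constraints $\{0\}$ and $\{1\}$ are the \emph{constants}. We also use
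\[
\NEQ=\{01,10\},\qquad \NAND=\{00,01,10\},\qquad
\Cross=\{0000,0101,1010,1111\}.
\]
Thus $\Cross(a,b,a',b')$ says that $a=a'$ and $b=b'$.

\begin{definition}
Let $R$ be a constraint.
\begin{itemize}
\item $R$ is \emph{0-valid} if $0\cdots0\in R$, and \emph{1-valid} if $1\cdots1\in R$.
\item $R$ is \emph{Horn}, \emph{anti-Horn}, or \emph{bijunctive} if it is a conjunction of clauses that each have at most one positive literal, at most one negative literal, or at most two literals, respectively.
\item $R$ is \emph{affine} if it is the solution set of a system of linear equations modulo 2.
\item $R$ is \emph{complementive} if $t\in R$ implies $\overline t\in R$.
\end{itemize}
A set of constraints has one of these properties if all its members do. It is \emph{Schaefer} if it is Horn, anti-Horn, bijunctive, or affine.
\end{definition}

\subsection{Quantified Constraint Applications and the Polynomial Hierarchy}

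\begin{definition}[\cite{Hem}]
Let $\CC$ be a finite set of constraints. A \emph{$\CC$ expression with $i$ blocks} has the form
\[
Q_1X_1\cdots\forall X_{i-1}\exists X_i\;S(X_1,\ldots,X_i),
\]
where the quantifiers alternate, the $X_j$ are disjoint and possibly empty sets of variables, and $S$ is a set of applications of constraints in $\CC$ to these variables, read as a conjunction.

For odd $i$, $\QSAT_i(\CC)$ asks whether such an expression is true. For even $i$, it asks whether the expression is false. $\QSAT(\CC)$ asks whether an expression with any number of blocks is true.
\end{definition}

With this convention $\QSAT_i(\CC)\in\Sigma_i^p$ and $\QSAT_1(\CC)=\SAT(\CC)$. Completeness refers to polynomial-time many-one reductions.

\begin{theorem}[\cite{Sch,CKS,Dal,Hem}]\label{t:known}
Let $\CC$ be a finite set of constraints and let $i\geq2$. If $\CC$ is Schaefer, then $\QSAT(\CC)$ and $\QSAT_i(\CC)$ are in {\rm P}. If it is not, they are complete for {\rm PSPACE} and $\Sigma_i^p$, respectively.
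\end{theorem}

We use the hardness part of this theorem only for $\CC=\{\NAE\}$.

\subsection{Planarity and Constraints}

\begin{definition}
Let $S$ be a set of constraint applications.
\begin{enumerate}
\item The \emph{incidence graph} of $S$ is the simple bipartite graph that joins each application to the variables in it. The \emph{degree} of a variable is its degree in this graph. The \emph{girth} of $S$ is the length of a shortest cycle in this graph, or $\infty$ if there is none.
\item A \emph{drawing} of $S$ has a point for each variable and each application. For each argument position of an application, it has an edge to the variable in that position. Around each application, the edges appear clockwise in the order of the positions.
\item $S$, or an expression built on $S$, is \emph{plane} if it is given with a drawing without crossings.
\end{enumerate}
\end{definition}

This is essentially the model of~\cite{DK}, where applications are drawn as faces. A plane expression has a planar incidence graph, so our lower bounds also hold under that weaker requirement.

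For comparison, we state the classification for one block. A set $D$ of tuples is an \emph{even $\Delta$-matroid} if, whenever $s,t\in D$ differ in coordinate $j$, they differ in another coordinate $h$ with $s\oplus e_j\oplus e_h\in D$.

\begin{theorem}[\cite{DK,KKR}]
Suppose that $\SAT(\CC)$ is {\rm NP}-complete. Its restriction to plane instances is in {\rm P} if every $R\in\CC$ is complementive and $\{(t_1\oplus t_2,\ldots,t_k\oplus t_1)\mid t\in R\}$ is an even $\Delta$-matroid. Otherwise the restriction is {\rm NP}-complete.
\end{theorem}

\section{Planar Dichotomy in the Polynomial Hierarchy}\label{s:main}

From now on, expressions have at least two blocks. The \emph{size} of an expression is its number of variables and applications. A transformation of expressions is \emph{linear} if it runs in polynomial time, preserves the truth value and the number of blocks, and increases the size by at most a constant factor.

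\subsection{Plane Implementations}

We extend the perfect implementations of~\cite{CKS} by universal variables that have one worst assignment. Universal variables are used in this way in~\cite{Hem,Che}. Here we also keep track of a drawing.

\begin{definition}
A \emph{$\CC$-gadget} $G$ of arity $k$ is a set $S(X,Y,Z)$ of applications of $\CC$, drawn without crossings in a closed disc. The distinct \emph{terminals} $X=(x_1,\ldots,x_k)$ lie clockwise on the boundary, and everything else lies in the interior. The variables in $Y$ are \emph{probes}, and those in $Z$ are \emph{auxiliary}. For an assignment $y$ to the probes, let
\[
G_y=\{x\in\{0,1\}^k\mid \exists Z\,S(x,y,Z)\}.
\]
$G$ \emph{implements} $R$ if $R\subseteq G_y$ for every $y$ and $R=G_y$ for some $y$. We write $\cl\CC$ for the set of constraints implemented by $\CC$-gadgets.
\end{definition}

\begin{lemma}\label{l:subst}
Let $\DD\subseteq\cl\CC$ be finite. There is a linear transformation from plane $\DD$ expressions to plane $\CC$ expressions. Moreover, $\cl\DD\subseteq\cl\CC$.
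\end{lemma}

\begin{proof}
Replace a small disc around each application by a fresh copy of its gadget, with the terminals at the points where the old edges leave the disc. Contract the remaining parts of these edges. They form disjoint stars centered at the old variables, so the drawing stays plane. Add the new probes $Y'$ to the last universal block and the new auxiliary variables $Z'$ to the last existential block.

Let $S$ and $S'$ be the old and new sets of applications. For every assignment to $Y'$, $S$ implies $\exists Z'S'$. The copies have disjoint probes, so for some assignment to $Y'$ the two formulas are equivalent. Hence $\exists X_iS$ and $\forall Y'\exists X_i\exists Z'S'$ are equivalent. Applied inside a $\DD$-gadget, the same two facts show that the resulting $\CC$-gadget implements the same constraint. \qed
\end{proof}

\begin{lemma}\label{l:closure}
$\cl\CC$ contains $\CC$ and is closed under the following operations.
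\begin{enumerate}
\item Shifting the coordinates cyclically, projecting, inserting a dummy coordinate, and identifying two consecutive coordinates.
\item Pinning a coordinate to $c$ and removing it, provided that $\{c\}\in\cl\CC$.
\item Passing from $R(\ldots,x,\ldots)$ to $\exists u\,[R(\ldots,u,\ldots)\wedge B(u,x)]$, for binary $B\in\cl\CC$.
\item Intersecting two binary constraints.
\end{enumerate}
Also, if $G$ is a gadget of arity at most two over constraints in $\cl\CC$, then $\bigcap_yG_y\in\cl\CC$.
\end{lemma}

\begin{proof}
To project, move a terminal into the interior. To identify consecutive terminals, slide them together along the boundary. Shifts and dummy coordinates are immediate. For items 2 and 3, attach a gadget at one terminal and make that terminal auxiliary. Gadgets with at most two terminals can be drawn side by side so that they share their terminals, which gives item 4.

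For the last claim, put side by side one copy of $G$ for each $y$, with disjoint probes. Every assignment to the probes allows all of $\bigcap_yG_y$. Giving the copy indexed by $y$ the assignment $y$ allows nothing else. \qed
\end{proof}

We use these two lemmas freely below.

Following Lichtenstein~\cite{Lic}, a drawing with crossings can be \emph{uncrossed}. Assume that exactly two edges meet at each crossing, and cut the edges there. The piece of an edge that starts at its variable keeps that variable. Every other piece gets a new variable, which is auxiliary or goes in the last existential block. Put an application of $\Cross$ at every crossing. The result is plane. It is equivalent to the original, since the new variables are forced to copy the old ones.

Let $\KK$ be the set of clauses with one, two, or three literals. The next lemma is well known (see~\cite{Lic}), and we include a short proof.

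\begin{lemma}\label{l:cnf}
Every constraint is implemented by a $\KK$-gadget without probes.
\end{lemma}

\begin{proof}
To say that exactly one of three literals is true, draw their disjunction in the center of a triangle and the three clauses $\overline{\ell_j}\vee\overline{\ell_{j+1}}$ along its sides.

Next, $x_1\oplus x_2\oplus x_3=0$ holds if and only if there are $p_1,p_2,p_3$ such that, for each $j$ modulo 3, exactly one of $\overline{x_j},p_j,p_{j+1}$ is true. These three conditions and the $p_j$ form a hexagon with the $x_j$ outside.

Finally, $\Cross(a,b,a',b')$ is equivalent to
\[
\exists c\,[\,a\oplus b\oplus c=0\;\wedge\;b\oplus a'\oplus c=0\;\wedge\;b'\oplus a\oplus c=0\,],
\]
which is plane with $c$ in the center. Given any constraint, write it in conjunctive normal form, split long clauses using auxiliary variables, draw the result in a disc, and uncross it. \qed
\end{proof}

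To lower the degrees we adapt the usual cycle of implications~\cite{Lic,Tov}.

\begin{definition}
A \emph{link} is a gadget $L$ of arity two such that
\begin{enumerate}
\item $00,11\in L_y$ for every $y$, and $10\notin L_y$ for some $y$, and
\item the incidence graph is a tree, the terminals are leaves, and all variables have degree at most two.
\end{enumerate}
\end{definition}

For example, the clause $\overline u\vee v$ is a link.

\begin{lemma}\label{l:ring}
Fix $g\geq3$, and suppose that some $\CC$-gadget is a link. There is a linear transformation from plane $\CC$ expressions to plane $\CC$ expressions of girth at least $g$ whose variables have degree at most three.
\end{lemma}

\begin{proof}
Replace each variable $v$ that has $d\geq1$ edges in the drawing by $gd$ variables on a small circle. Join each of them to the next by a fresh copy of the link. Attach the $d$ old edges, in their cyclic order, to every $g$th variable of this ring. One variable of the ring is $v$ itself and keeps its quantifier. The probes go in the last universal block, and all other new variables go in the last existential block.

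For every assignment to the probes, each ring allows both constant assignments. For some assignment, no ring allows anything else. So the truth value is preserved.

A ring variable occurs in two links and in at most one old application, so its degree is at most three. It also follows that every cycle enters a link. Since links are trees, the cycle must follow the ring in both directions until it reaches variables that carry old edges. Thus it passes through at least $g$ links. \qed
\end{proof}

\subsection{The Not-All-Equal Constraint}

We also write $\NAE(\ell_1,\ldots,\ell_m)$ for the statement that $m\geq2$ literals are not all equal. All these constraints are in $\cl{\{\NAE\}}$. Indeed, $\NAE(x,x,y)$ is $\NEQ(x,y)$, which lets us negate coordinates, and for $m\geq4$,
\[
\NAE(x_1,\ldots,x_m)\equiv\exists w\,[\NAE(x_1,x_2,w)\wedge\NAE(\overline w,x_3,\ldots,x_m)].
\]

Let $K$ be a set of clauses drawn without crossings in a disc, with only variables on the boundary. Assume that no clause repeats a variable, that boundary variables have degree at most two, and that all other variables have degree at most three. The drawing divides the interior of the disc into \emph{faces}.

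Place a probe $y_f$ in each face $f$. Consider a clause whose literals are, clockwise, $\ell_1,\ldots,\ell_m$, and let $f_j$ be the face in the angle that follows the edge of $\ell_j$. Replace the clause by
\[
\NAE(\ell_1,y_{f_1},\ell_2,y_{f_2},\ldots,\ell_m,y_{f_m}).
\]
Call the result $K'$. The new edges form one star inside each face, so $K'$ is plane.

\begin{lemma}\label{l:faces}
\begin{enumerate}
\item If all probes are $0$, then $K'$ is equivalent to $K$.
\item Let $\sigma_0$ and $\sigma_1$ satisfy $K$. For every assignment to the probes, $K'$ is satisfied by an assignment that gives each variable $v$ of $K$ one of the values $\sigma_0(v)$ and $\overline{\sigma_1(v)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is immediate. For part 2, fix the probes. Say that a clause has \emph{color} $c$ if all its probes have the value $c$. If a clause has no color, its replacement is already satisfied.

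Two colored clauses that share a variable $v$ have the same color. Indeed, by the degree bounds, their edges enclose an angle at $v$ that lies in the disc and contains no other edge. The face in this angle runs along both edges, so its probe belongs to both clauses.

Give each variable the color of the colored clauses containing it, or color 0 if there are none. Assign $\sigma_0(v)$ to the variables $v$ of color 0 and $\overline{\sigma_1(v)}$ to those of color 1. A clause of color 0 now has a true literal, and its probes are 0. A clause of color 1 has a false literal, and its probes are 1. In both cases the replacement is satisfied. \qed
\end{proof}

\begin{theorem}\label{t:nae}
On plane expressions, $\QSAT_i(\{\NAE\})$ is $\Sigma_i^p$-complete for every $i\geq2$, and $\QSAT(\{\NAE\})$ is {\rm PSPACE}-complete.
\end{theorem}

\begin{proof}
We first show that $\Cross\in\cl{\{\NAE\}}$. Take the gadget for $\Cross$ from Lemma~\ref{l:cnf}. Replace each variable by a ring of implications, as in Lemma~\ref{l:ring}. In the ring of a terminal, let a variable that carries no old edge be the new terminal. The resulting set $K$ of clauses still implements $\Cross$, and it meets the assumptions of Lemma~\ref{l:faces}.

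When all probes are 0, $K'$ allows exactly the tuples of $\Cross$. Now let $t\in\Cross$ and let the probes be arbitrary. Since $\overline t\in\Cross$, $K$ has satisfying assignments $\sigma_0$ extending $t$ and $\sigma_1$ extending $\overline t$. Both $\sigma_0$ and $\overline{\sigma_1}$ equal $t$ on the terminals, so $K'$ allows $t$. Thus $K'$ implements $\Cross$.

Given any $\{\NAE\}$ expression, draw it with polynomially many crossings, uncross it, and apply Lemma~\ref{l:subst}. This preserves the truth value and the number of blocks. Hardness now follows from Theorem~\ref{t:known}. \qed
\end{proof}

\subsection{Arbitrary Sets of Constraints}

We now state the main result.

\begin{theorem}\label{t:main}
Let $\CC$ be a finite set of Boolean constraints, and fix $i\geq2$ and $g\geq3$. If $\CC$ is Schaefer, then $\QSAT_i(\CC)$ and $\QSAT(\CC)$ are in {\rm P}. Otherwise, $\QSAT_i(\CC)$ is $\Sigma_i^p$-complete and $\QSAT(\CC)$ is {\rm PSPACE}-complete, even on plane expressions of girth at least $g$ in which each variable occurs in at most three constraint applications.
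\end{theorem}

For the rest of this subsection, $\CC$ is not Schaefer. We may assume that its members are nonempty, since empty constraints have all four Schaefer properties. We will construct a link, then implement $\NEQ$, and then implement $\NAE$. The usual arguments~\cite{CKS} identify arbitrary coordinates of a constraint, which a plane drawing does not permit, so we need different ones.

Complementing all tuples of all constraints exchanges Horn with anti-Horn and 0-valid with 1-valid. It preserves being bijunctive or affine, and it turns gadgets into gadgets. It also turns links into links, after their terminals are exchanged. We refer to this as \emph{duality}.

A \emph{change} of a tuple $s$ is a coordinate $j$ with $s_j\neq s_{j+1}$, counted cyclically. A tuple is \emph{alternating} if every coordinate is a change. Suppose that $s$ has $m>0$ changes. Let $R^s$ be the $m$-ary constraint obtained from $R$ by identifying the coordinates within each maximal cyclic run of equal entries of $s$. Expanding an $m$-tuple along these runs preserves its number of changes, and $s$ is the expansion of an alternating tuple.

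\begin{lemma}\label{l:runs}
If $R$ is nonempty and not 0-valid, then $\{1\}$ or $\NEQ$ can be obtained from $R$ by identifying consecutive coordinates and projecting. If $R$ is nonempty and not 1-valid, the same holds for $\{0\}$ or $\NEQ$.
\end{lemma}

\begin{proof}
By duality it suffices to prove the first claim. Choose $s\in R$ with the fewest changes. If $s=1\cdots1$, identify all coordinates to get $\{1\}$. Otherwise all tuples of $R^s$ are alternating. Its projection onto two consecutive coordinates is $\NEQ$, $\{01\}$, or $\{10\}$. The last two project onto $\{1\}$. \qed
\end{proof}

\begin{lemma}\label{l:prime}
Each of the following constraints can be obtained from a single member of $\CC$ by the operations in items 1 and 2 of Lemma~\ref{l:closure}.
\begin{enumerate}
\item If both constants are in $\cl\CC$: binary constraints $B_0$ and $B_1$ that contain $01$ and $10$ and satisfy $00\notin B_0$ and $11\notin B_1$.
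\item If both constants are in $\cl\CC$: a ternary constraint $T$ with a missing tuple $t$ such that $t\oplus e_j\in T$ for $j=1,2,3$.
\item If $\CC$ is 0-valid and $\{0\}\in\cl\CC$: a constraint $P(x,u,x',v)$ with $0000,1101,0111\in P$ and $0101\notin P$.
\end{enumerate}
\end{lemma}

\begin{proof}
A constraint is the conjunction of its prime implicates, the minimal clauses that it implies. Project the constraint onto the variables of a prime implicate, and let $t$ be the tuple that falsifies this clause. Then $t$ is missing from the projection. By minimality, every $t\oplus e_j$ belongs to it. Since $\CC$ is not Horn, we can choose $t$ with at least two 0s. Since it is not anti-Horn, we can instead choose $t$ with at least two 1s. Since it is not bijunctive, we can instead choose $t$ of length at least three.

For parts 1 and 2, keep the two or three relevant coordinates and pin the others to their values in $t$. For part 3, let $x$ and $x'$ be two coordinates where $t$ is 0, and pin all other such coordinates to 0. The coordinates where $t$ is 1 now form two arcs between $x$ and $x'$. Identify one arc to $u$ and the other to $v$, using a dummy coordinate for an empty arc. We have $0000\in P$ by 0-validity. \qed
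\end{proof}

\begin{lemma}\label{l:link}
Some $\CC$-gadget is a link.
\end{lemma}

\begin{proof}
If Lemma~\ref{l:runs} produces $\NEQ$ from a member of $\CC$, two copies of that application in series form a link. So assume that it does not. Then $\{1\}$ has a gadget with one application unless $\CC$ is 0-valid, and $\{0\}$ has one unless $\CC$ is 1-valid. We attach a fresh copy of such a gadget to each pinned variable. With this convention, all gadgets below satisfy the second condition on links.
\begin{description}
\item[$\CC$ is 0-valid and 1-valid.]
Some $R\in\CC$ has a missing tuple. Choose one, $s$, with the fewest changes. It is not constant. Then $R^s$ misses an alternating tuple $t$ and contains every tuple that is not alternating. Let the terminals be two consecutive coordinates where $t$ reads $10$, and make the other coordinates probes. Equal values of the terminals are always allowed, and setting the probes according to $t$ excludes $10$.

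\item[$\CC$ is 0-valid and not 1-valid.]
Use $P(x,w,0,w)$ from Lemma~\ref{l:prime}, with terminals $(w,x)$. The two positions of $w$ are consecutive once $x'$ is pinned. They are not both dummies, since $0000\in P$ and $0101\notin P$. This gadget allows $00$ and $11$ but not $10$.

\item[$\CC$ is 1-valid and not 0-valid.]
This follows by duality.

\item[$\CC$ is neither 0-valid nor 1-valid.]
Use $\exists w\,[B_1(u,w)\wedge B_0(w,v)]$. If $u=v$, take $w=\overline u$. If $uv=10$, neither value of $w$ works. \qed
\end{description}
\end{proof}

Let $k$ be the least arity of a constraint in $\cl\CC$ that is not affine. Unary constraints are affine, so $k\geq2$.

\begin{lemma}\label{l:min}
Let $Q\in\cl\CC$ be a constraint of arity $k$ that is not affine.
\begin{enumerate}
\item No two missing tuples of $Q$ differ in exactly one coordinate.
\item $Q$ contains a tuple of even weight and a tuple of odd weight.
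\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the affine hull of $Q$. The projection of $Q$ that omits coordinate $j$ is affine, so it equals the same projection of $A$. Hence $t\oplus e_j\in Q$ for every $t\in A\setminus Q$ and every $j$. Such a $t$ exists, and $A$ contains $t$ and all $t\oplus e_j$. Therefore $A=\{0,1\}^k$, and part 1 follows. If all tuples of one parity were missing, part 1 would show that $Q$ consists of all tuples of the other parity. Then $Q$ would be affine. \qed
\end{proof}

\begin{lemma}\label{l:neq}
$\NEQ\in\cl\CC$.
\end{lemma}

\begin{proof}
If both constants are in $\cl\CC$, then $\NEQ=B_0\cap B_1$. By duality we may therefore assume that $\{1\}\notin\cl\CC$. Suppose that $\NEQ\notin\cl\CC$ as well. Then the following hold.
\begin{enumerate}
\item[(A)] Every nonempty constraint in $\cl\CC$ is 0-valid, by Lemma~\ref{l:runs}.
\item[(B)] A binary constraint in $\cl\CC$ that contains $00$ and $11$ contains both or neither of $01$ and $10$. Otherwise it is an implication $y\to x$, and making $y$ a probe implements $\{1\}$.
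\end{enumerate}
Let $Q$ be as in Lemma~\ref{l:min}, and let $M\neq\emptyset$ be its set of missing tuples.

\medskip\noindent{\bf The case $k\geq3$.}
For $j$ modulo $k$, let $H_j$ be the space of tuples with $x_j=x_{j+1}$. We use the $x_h$ with $h\neq j+1$ as its coordinates. By the minimality of $k$ and (A), $Q\cap H_j$ is a linear subspace.

Suppose that $H_j$ meets $M$. Then some nonzero linear form on $H_j$ vanishes on $Q\cap H_j$. Every such form involves all $x_h$ with $h\notin\{j,j+1\}$. For if it omitted $x_h$ and took the value 1 at $t$, both $t$ and $t\oplus e_h$ would be missing. This leaves two candidates. They cannot both vanish on $Q\cap H_j$, because their sum $x_j$ omits $x_{j+2}$. So the form is unique. Call it $\lambda_j$. We have
\[
M\cap H_j=\{t\in H_j\mid\lambda_j(t)=1\}.
\]

We claim that $\lambda_j$ involves at most two variables. Suppose that it involves $m\geq3$, so that $k\geq4$. By projection, $\cl\CC$ contains the even-parity constraint of arity $m$. Identifying two consecutive coordinates and projecting away the result lowers this arity by two. Joining two ternary parity constraints at an auxiliary variable gives arity four. So the even-parity constraint of arity four is in $\cl\CC$. Let $h=j+2$, and define
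\[
Q'(x)\equiv\exists w\,[\,Q(x_1,\ldots,x_{h-1},w,x_{h+1},\ldots,x_k)\;\wedge\;w=x_{h-1}\oplus x_h\oplus x_{h+1}\,].
\]
This is a plane gadget, with the parity application drawn between $w$ and the terminal $x_h$. The constraint $Q'$ is the image of $Q$ under a linear involution, so it is not affine. This involution maps $e_h\oplus e_{h+1}$ to $e_{h+1}$. If $t\in M\cap H_j$, then $t\oplus e_h\oplus e_{h+1}\in M$. Hence $Q'$ has two missing tuples that differ only in coordinate $h+1$. This contradicts Lemma~\ref{l:min} and proves the claim.

Next we show that $M=\{t\}$ or $M=\{t,\overline t\}$ for some nonconstant $t$. If no $H_j$ meets $M$, all missing tuples are alternating and we are done. Otherwise some $\lambda_j$ exists, and the claim gives $k\leq4$.
\begin{itemize}
\item Let $k=4$. Then $\lambda_j=x_{j+2}\oplus x_{j+3}$, so $M$ contains $e_{j+2}$, $e_{j+3}$, and their complements. Since $e_{j+3}\in H_{j+1}$, the same applies to $j+1$, and hence to every index. So all tuples of odd weight are missing, contrary to Lemma~\ref{l:min}.
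\item Let $k=3$ and $\lambda_j=x_{j+2}$. Then $111\in M$. This tuple lies in every $H_h$, so every $\lambda_h$ exists and takes the value 1 on it. Thus $\lambda_h=x_{h+2}$ for every $h$. Again all tuples of odd weight are missing, a contradiction.
\item Let $k=3$ and $\lambda_j=x_j\oplus x_{j+2}$. Then $M$ contains $t=e_{j+2}$ and $\overline t$. Every other triple differs from one of these in exactly one coordinate, so $M=\{t,\overline t\}$.
\end{itemize}

If $M=\{t\}$, take one application of $Q$, let a coordinate where $t$ is 0 be the terminal, and make the others probes. This gadget has $\bigcap_yG_y=\{1\}$. If $M=\{t,\overline t\}$, let the terminals be two coordinates where $t$ has the same value. They exist because $k\geq3$. Now $\bigcap_yG_y=\NEQ$. By Lemma~\ref{l:closure}, both outcomes contradict our assumptions.

\medskip\noindent{\bf The case $k=2$.}
Here $Q$ has three tuples, so (A) and (B) give $Q=\NAND$. Identifying its coordinates gives $\{0\}\in\cl\CC$. Let $P$ be as in Lemma~\ref{l:prime}. We apply (B) four times.
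\begin{enumerate}
\item The constraint $P(x,w,0,w)$ on $(x,w)$ contains $00$ and $11$ but not $01$. Hence $1000\notin P$.
\item The constraint $\exists x'\exists v\,[P(x,u,x',v)\wedge\NAND(x,x')]$ on $(x,u)$ is in $\cl\CC$, since the $\NAND$ can be drawn around $v$. It contains $00$, $11$, and $01$, and hence $10$. As $1000\notin P$, we get $1001\in P$. Exchanging the roles of $u$ and $v$ gives $1100\in P$.
\item The constraint $P(x,0,0,v)$ contains $00$ and $11$ but not $10$. Hence $0001\notin P$.
\item The constraint $\exists u\,P(x,u,0,v)$ contains $00$, $11$, and $10$, and hence $01$. So $0001\in P$ or $0101\in P$.
\end{enumerate}
Both of the last two tuples are missing, which is the final contradiction. \qed
\end{proof}

\begin{lemma}\label{l:nae}
$\NAE\in\cl\CC$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:neq}, $\cl\CC$ is closed under negating coordinates. If some $R\in\cl\CC$ is not complementive, both constants are in $\cl\CC$. To see this, take $s\in R$ with $\overline s\notin R$, negate coordinates to make $s$ all 0s or all 1s, and identify all coordinates.

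Let $Q$ be as in Lemma~\ref{l:min}. We claim that $k\leq3$, and that $k=2$ if both constants are in $\cl\CC$. Suppose not. For a missing tuple $t$ and an index $j$, consider
\[
F=\{t,\;t\oplus e_j,\;t\oplus e_{j+1},\;t\oplus e_j\oplus e_{j+1}\}.
\]
The set $Q\cap F$ is affine. If $k=3$, this follows by pinning the third coordinate. If $k\geq4$, negate coordinates to make $t$ all 0s, and identify the other $k-2$ coordinates, which are consecutive. The resulting ternary constraint is affine, and $Q\cap F$ is a slice of it.

Now $Q\cap F$ contains $t\oplus e_j$ and $t\oplus e_{j+1}$ but not $t$. An affine set cannot have three elements, so $t\oplus e_j\oplus e_{j+1}$ is missing. The vectors $e_j\oplus e_{j+1}$ generate all vectors of even weight. Thus all tuples of one parity are missing, contrary to Lemma~\ref{l:min}. This proves the claim.
\begin{description}
\item[$\cl\CC$ is complementive.]
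Binary complementive constraints are affine, so $k=3$. A union of one, two, or four complementary pairs of triples is affine. Hence $Q$ misses exactly one such pair, and negating coordinates turns it into $\NAE$.

\item[$\cl\CC$ is not complementive.]
Then both constants are in $\cl\CC$ and $k=2$. So $Q$ is a clause with two literals, and by negation we obtain all such clauses. Take $T$ from Lemma~\ref{l:prime}, with coordinates negated so that $t=000$. Then
\[
x_1\vee x_2\vee x_3\;\equiv\;\exists u_1\exists u_2\exists u_3\,\Bigl[T(u_1,u_2,u_3)\wedge\bigwedge_{j=1}^3(\overline{u_j}\vee x_j)\Bigr].
\]
Hence $\KK\subseteq\cl\CC$, and Lemma~\ref{l:cnf} gives $\NAE\in\cl\CC$. \qed
\end{description}
\end{proof}

\begin{proof}[of Theorem~\ref{t:main}]
The upper bounds are in Theorem~\ref{t:known}. Suppose that $\CC$ is not Schaefer. By Theorem~\ref{t:nae}, the problems are hard on plane $\{\NAE\}$ expressions. Lemmas~\ref{l:nae} and~\ref{l:subst} transform these into plane $\CC$ expressions. Lemmas~\ref{l:link} and~\ref{l:ring} then give degree at most three and girth at least $g$. Both transformations are linear. \qed
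\end{proof}

\begin{remark}
The bound of three cannot be lowered for all $\CC$ unless $\mathrm{P}=\mathrm{NP}$. The set $\KK$ is not Schaefer, but quantified sets of clauses with variables of degree at most two can be evaluated in polynomial time (see also~\cite{Oij}). Repeatedly discard tautologies and eliminate the innermost variable. If it is universal, delete its literals. If it is existential, delete its clauses when it occurs with only one sign, and replace them by their resolvent otherwise. Neither the degrees nor the length of the formula increase.
\end{remark}

\subsection{Minor-Closed Classes and Running Time}

\begin{corollary}\label{c:minor}
Let $\CC$ be a finite set of Boolean constraints, let $\GG$ be a minor-closed class of graphs, and let $i\geq2$. Restrict $\QSAT_i(\CC)$ to expressions whose incidence graph is in $\GG$. This problem is in {\rm P} if $\CC$ is Schaefer or $\GG$ omits some planar graph. Otherwise it is $\Sigma_i^p$-complete.
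\end{corollary}

\begin{proof}
Membership in a fixed minor-closed class is decidable in polynomial time~\cite{RS13,RS20}. By Theorem~\ref{t:main}, it remains to treat the case that $\GG$ omits a planar graph. Then $\GG$ has bounded treewidth~\cite{RS5}. Label the incidence graph with the constraints, argument positions, and quantifier blocks. For fixed $\CC$ and $i$, truth of the expression is a fixed monadic second-order property of this labeled graph, with one set quantifier for each block. Such properties are decidable in linear time on graphs of bounded treewidth~\cite{Cou,Bod}; see also~\cite{CheTW}. \qed
\end{proof}

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, satisfiability of 3CNF formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$. It implies that formulas with $m$ clauses cannot be decided in time $2^{o(m)}$~\cite{IPZ}. In the next proof, a few existential variables name a violated clause. This device comes from lower bounds for bounded treewidth~\cite{PV,LM}.

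\begin{theorem}\label{t:eth}
Assume {\rm ETH}. Let $\CC$ be a finite set of Boolean constraints that is not Schaefer, and fix $i\geq2$ and $g\geq3$. Then $\QSAT_i(\CC)$ cannot be solved in time $2^{o(n/\log n)}$ on plane expressions of girth at least $g$ with $n$ variables, each of degree at most three.
\end{theorem}

\begin{proof}
Let $\phi$ be a 3CNF formula with $m\geq2$ clauses, each written as an ordered triple of literals. Give the literals distinct binary codes of length $w=O(\log m)$. A clause then has a code of length $3w$. Consider the following $O(m)$ \emph{tests} on a string $s\in\{0,1\}^{3w}$:
\begin{itemize}
\item for each literal $\ell$ and each $p\in\{1,2,3\}$, whether the $p$th third of $s$ is the code of $\ell$;
\item for each clause, whether $s$ is its code.
\end{itemize}
Each test prescribes some bits of $s$. Order the tests so that the six tests of each variable are consecutive and the clause tests come last.

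Build a grid with $3w$ rows and one column for each test. Each cell holds an application on four variables, one on each side, and neighboring cells share the variable between them. The application says that the left and right variables are equal, so the rows carry the bits of a string $s$. It also says that the bottom variable is 1 exactly if the top variable is 1 and the bit in this row does not violate the test of this column. Three constraints suffice for all cells. Force the variable at the top of each column to be 1 by a unit clause. Then the variable $q_\tau$ at the bottom of column $\tau$ is 1 exactly if $s$ passes test $\tau$.

Below the grid, add the clause $\overline{q_\tau}\vee\overline\ell$ for each test $\tau$ of a literal $\ell$. Also add the disjunction of the $q_\tau$ over all clause tests, split into a chain of short clauses. By the order of the tests, the result is plane. It has size $O(m\log m)$. An assignment to the variables of $\phi$ extends to a satisfying assignment exactly if it falsifies some clause of $\phi$. So if we quantify the variables of $\phi$ universally and then all others existentially, the expression is true exactly if $\phi$ is unsatisfiable.

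Apply Lemmas~\ref{l:cnf} and~\ref{l:subst}, and then Lemma~\ref{l:ring} with the link $\overline u\vee v$. We obtain an equivalent plane expression $\forall X\exists Z\,K$, where $K$ meets the assumptions of Lemma~\ref{l:faces}. Let $Y$ be the set of probes of $K'$. If $\forall X\forall Y\exists Z\,K'$ is true, then so is $\forall X\exists Z\,K$, by setting the probes to 0. Conversely, suppose that $\forall X\exists Z\,K$ is true, and let $t$ be an assignment to $X$. Then $K$ has satisfying assignments extending $t$ and $\overline t$. By Lemma~\ref{l:faces}, for all values of the probes, $K'$ has a satisfying assignment extending $t$. So the two expressions are equivalent.

Finally, apply Lemmas~\ref{l:nae}, \ref{l:subst}, \ref{l:link}, and~\ref{l:ring} as before, and add empty outer blocks to reach $i$ blocks. The resulting $\CC$ expression has the required form and $O(m\log m)$ variables. An algorithm running in time $2^{o(n/\log n)}$ would decide the satisfiability of $\phi$ in time $2^{o(m)}$. \qed
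\end{proof}

\begin{thebibliography}{99}

\bibitem{Bau} M. Bauland, E. B\"ohler, N. Creignou, S. Reith, H. Schnoor, and H. Vollmer. The complexity of problems for quantified constraints. \emph{Theory of Computing Systems}, 47, 2010.

\bibitem{Bod} H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM Journal on Computing}, 25, 1996.

\bibitem{CheTW} H. Chen. Quantified constraint satisfaction and bounded treewidth. In \emph{Proc.\ ECAI}, 2004.

\bibitem{Che} H. Chen. A rendezvous of logic, complexity, and algebra. \emph{ACM Computing Surveys}, 42, 2009.

\bibitem{Cou} B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. \emph{Information and Computation}, 85, 1990.

\bibitem{CKS} N. Creignou, S. Khanna, and M. Sudan. \emph{Complexity Classifications of Boolean Constraint Satisfaction Problems}. SIAM, 2001.

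\bibitem{Dal} V. Dalmau. Some dichotomy theorems on constant-free quantified Boolean formulas. Technical report, Universitat Polit\`ecnica de Catalunya, 1997.

\bibitem{DDLS} J. D\"ocker, B. Dorn, S. Linz, and C. Semple. Placing quantified variants of 3-SAT and Not-All-Equal 3-SAT in the polynomial hierarchy. \emph{Theoretical Computer Science}, 822:72--91, 2020.

\bibitem{DK} Z. Dvo\v{r}\'ak and M. Kupec. On planar Boolean CSP. In \emph{Proc.\ ICALP}, 2015.

\bibitem{Gut} S. Gutner. The complexity of planar graph choosability. \emph{Discrete Mathematics}, 159, 1996.

\bibitem{HRT} I. Haviv, O. Regev, and A. Ta-Shma. On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. \emph{Theory of Computing}, 3, 2007.

\bibitem{Hem} E. Hemaspaandra. Dichotomy theorems for alternation-bounded quantified Boolean formulas. arXiv:cs/0406006, 2004.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 2001.

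\bibitem{KKR} A. Kazda, V. Kolmogorov, and M. Rol\'{\i}nek. Even delta-matroids and the complexity of planar Boolean CSPs. \emph{ACM Transactions on Algorithms}, 15, 2019. arXiv:1602.03124.

\bibitem{LM} M. Lampis and V. Mitsou. Treewidth with a quantifier alternation revisited. In \emph{Proc.\ IPEC}, 2017.

\bibitem{Lic} D. Lichtenstein. Planar formulae and their uses. \emph{SIAM Journal on Computing}, 11, 1982.

\bibitem{LT} R. Lipton and R. Tarjan. Applications of a planar separator theorem. \emph{SIAM Journal on Computing}, 9, 1980.

\bibitem{Mor} B. Moret. Planar NAE3SAT is in P. \emph{SIGACT News}, 19, 1988.

\bibitem{Oij} N. Oijid. Bounded degree QBF and positional games. In \emph{Proc.\ CIAC}, 2025.

\bibitem{PV} G. Pan and M. Vardi. Fixed-parameter hierarchies inside PSPACE. In \emph{Proc.\ LICS}, 2006.

\bibitem{RS5} N. Robertson and P. Seymour. Graph minors V: Excluding a planar graph. \emph{Journal of Combinatorial Theory, Series B}, 41, 1986.

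\bibitem{RS13} N. Robertson and P. Seymour. Graph minors XIII: The disjoint paths problem. \emph{Journal of Combinatorial Theory, Series B}, 63, 1995.

\bibitem{RS20} N. Robertson and P. Seymour. Graph minors XX: Wagner's conjecture. \emph{Journal of Combinatorial Theory, Series B}, 92, 2004.

\bibitem{Sch} T. Schaefer. The complexity of satisfiability problems. In \emph{Proc.\ STOC}, 1978.

\bibitem{Tov} C. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8, 1984.

\bibitem{Zhu} D. Zhuk. $\Pi_2^P$ vs PSpace dichotomy for the quantified constraint satisfaction problem. In \emph{Proc.\ FOCS}, 2024. arXiv:2404.03844.

\end{thebibliography}
\end{document}
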